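\documentclass{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem*{lem*}{Lemma}

\title{A short proof of low-frequency priority in tanh networks\\ by a packing argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background}: The main theorem of Xu (2018) concerns a tanh
network with one hidden layer. It says that, outside a vanishing fraction of
small input weights, a lower frequency contributes more than a higher one to
the gradient of every parameter. The existing proofs locate and measure the
intervals of weights on which this can fail.
\textbf{Contribution}: We replace that computation by one observation: for
every $n$, the exceptional set in a small enough ball has $n$ disjoint,
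expanded copies in the ball of twice the radius. Its relative volume must
therefore tend to zero. The proof treats all parameters at once and uses the
exact gradient. One further substitution gives the exponential rate of Xu et
al.\ (2020).
\end{abstract}

\section{Introduction}

\paragraph*{Background}
Neural networks trained by gradient methods tend to fit the slowly varying
part of a target before its oscillations. \citet{xzx} and \citet{rahaman}
observed this behavior, now known as the \emph{Frequency Principle}
(F-Principle) or spectral bias. See \citet{overview} for a survey.

Theorem~1 of \citet{xu} explains it for one hidden layer of tanh neurons. Take
two frequencies, and draw the input weights from a ball of radius $\delta$.
With probability tending to one as $\delta\to0$, each partial derivative of
the loss at the lower frequency is larger in magnitude than its counterpart at
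the higher frequency. The closest later work is that of \citet{xzlxm}, who
bound the exceptional probability by $C\exp(-c/\delta)$. Other extensions
treat deep networks \citep{luo}, quantum models \citep{lu} and linear
approximation classes \citep{wang}. These control the high-frequency tail,
rather than comparing two prescribed frequencies parameter by parameter.

The exponential decay of the spectrum of tanh does not by itself prove the
theorem. Each low-frequency derivative carries an oscillating factor, which
typically vanishes infinitely often as a weight tends to zero. The task is to
show that few weights lie near these zeros. Both earlier proofs do so by
working out the exceptional intervals and estimating their total length.

\paragraph*{Contribution}
We bound the exceptional set without locating it. The oscillating factor has
phase $\beta/w$, where $w$ is an input weight and $\beta$ is a constant. On the
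exceptional set, this phase is nearly constant modulo $\pi$. The map
\[
w\longmapsto\frac{w}{1-sw},\qquad s\geq0,
\]
shifts the phase by exactly $-\beta s$, and it does not decrease lengths for
small $w>0$. Different shifts therefore produce disjoint copies of the
exceptional set, each at least as large as the original. A set with many such
copies is small.

The reduction to an oscillating factor is due to \citet{xu}, and we follow
\citet{xzlxm} in using the limit of the residual at zero weights. Bounding a
measure through disjoint copies is a classical device, familiar from the
recurrence theorem of \citet{poincare90}. That a rapidly turning phase favors
no angle is the idea of the roulette argument of \citet{poincare12}. Our
contribution is to apply these ideas through the maps above, together with a
single formula for the three kinds of partial derivative.

Section~\ref{sec:methods} fixes the setting, Section~\ref{sec:theory} states
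the results, and Section~\ref{sec:discussions} compares the proofs.
Appendices~\ref{app:gradient} and~\ref{app:main} contain the entire proof of
the main theorem. The other appendices give the rate and the degenerate
examples.

\section{Methods}\label{sec:methods}

The network has $N$ hidden neurons and output
\[
\Upsilon(x)=\sum_{j=1}^{N}a_j\tanh(w_jx+b_j),\qquad x\in\mathbb{R}.
\]
We write $F[u](k)=\int u(x)e^{-ikx}\,\mathrm{d}x$, in the sense of
distributions if $u$ is not integrable. Let $f$ be a target whose transform
has finite values at the frequencies considered. The residual, its amplitude
and the loss at a frequency $k>0$ are
\[
D(k)=F[\Upsilon](k)-F[f](k),\qquad A(k)=|D(k)|,\qquad L(k)=\tfrac12A(k)^2 .
\]
The numbers $a_j$ and $b_j$ are fixed. The vector $W=(w_1,\dots,w_N)$ ranges
over the open ball $B_\delta\subset\mathbb{R}^N$ of radius $\delta$ about the
origin, and $\mu$ denotes Lebesgue measure. Throughout, we discard the null
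set on which some $w_j$ is zero.

\section{Theoretical framework}\label{sec:theory}

Neuron $j$ contributes to $F[\Upsilon](k)$ the term
\begin{equation}\label{eq:g}
g_j(k)=\frac{-i\pi a_j\,e^{ib_jk/w_j}}{|w_j|\sinh(\pi k/2w_j)} .
\end{equation}
This tends to zero with $w_j$, so
\begin{equation}\label{eq:D}
D(k)\to-F[f](k)\qquad\text{as }W\to0 .
\end{equation}
Select a neuron and omit its index. Suppose that $a\neq0$ and $w>0$. For each
$\Theta\in\{a,b,w\}$, the logarithmic derivative of Eq.~\eqref{eq:g} has the
form $\partial_\Theta g/g=w^{-p}q(k)$, as follows:
\begin{equation}\label{eq:q}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\Theta & p & q(k) & \lim_{w\to0^+}q(k)\\ \hline
a & 0 & 1/a & 1/a\\
b & 1 & ik & ik\\
w & 2 & \frac{\pi k}{2}\coth\frac{\pi k}{2w}-ibk-w & k\left(\frac{\pi}{2}-ib\right)
\end{array}
\end{equation}
Hence one identity covers all three derivatives (Appendix~\ref{app:gradient}):
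\begin{equation}\label{eq:grad}
\frac{\partial L(k)}{\partial\Theta}
=\frac{\pi a}{w^{p+1}}\cdot
\frac{\operatorname{Im}\bigl(Z(k)\,e^{ibk/w}\bigr)}{\sinh(\pi k/2w)},
\qquad Z(k)=q(k)\overline{D(k)} .
\end{equation}
What matters is that $p$ does not depend on $k$ and that every limit in
Eq.~\eqref{eq:q} is nonzero.

For frequencies $k_2>k_1>0$, the lower one has priority on the set
\[
G=\left\{W:\ \left|\frac{\partial L(k_1)}{\partial\Theta}\right|>
\left|\frac{\partial L(k_2)}{\partial\Theta}\right|
\text{ for every $j$ and every }\Theta\in\{a_j,b_j,w_j\}\right\}.
\]
Call the network \emph{non-degenerate} if all $a_j$ are nonzero and, in the
special case that $F[f](k_1)$ is real or purely imaginary, all $b_j$ are
nonzero too.

\begin{thm}\label{thm:main}
Let $k_2>k_1>0$ and let the network be non-degenerate. Suppose that
$A(k_1)>c_1>0$ and $A(k_2)<c_2<\infty$ for all small $W$, where $c_1,c_2$ are
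constants. Then
\[
\lim_{\delta\to0}\frac{\mu(G\cap B_\delta)}{\mu(B_\delta)}=1 .
\]
\end{thm}

This is Theorem~1 of \citet{xu}. Non-degeneracy is not written in that
statement, but its proof tacitly uses the stronger condition $a_jb_j\neq0$,
and the statement is false with no such condition
(Appendix~\ref{app:degenerate}). By Eq.~\eqref{eq:D}, the assumptions on $A$
amount to $F[f](k_1)\neq0$.

\begin{thm}\label{thm:rate}
Under the same assumptions, put $c=\pi(k_2-k_1)/2$. There is a constant $C$
such that, for all small $\delta$,
\[
\frac{\mu(G\cap B_\delta)}{\mu(B_\delta)}\geq1-Ce^{-c/\delta}.
\]
\end{thm}

Theorem~\ref{thm:rate} is the estimate of \citet[Theorem~1]{xzlxm}, with the
exponent specified. Thus the packing argument also gives the quantitative form
of the result.

\section{Discussions}\label{sec:discussions}

\paragraph{Comparison with the earlier proofs}
\citet{xu} introduces a threshold $\xi$ for the oscillating factor, solves for
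the endpoints of infinitely many intervals, estimates their lengths, sums the
series, and balances $\xi$ against the radius. This is done for $a_j$, with the
phase of the residual held fixed, and the other two parameters are left as
analogous. \citet{xzlxm} also estimate a one-dimensional exceptional set, and
then pass to the ball through the volume of its $(N-1)$-dimensional sections.
Here a single comparison of volumes replaces all of these steps.

The comparison has a second benefit. The bound in \citet{xu} is an absolute
one, of order $\xi$, so it is useful only when $\xi=o(\delta)$. A phase error of
order $w$ cannot be absorbed in such a threshold, and the last row of
Eq.~\eqref{eq:q} contains an error of just this size. Our bound is relative to
$\mu(B_\delta)$, so it tolerates any phase error that tends to zero. For this
reason, neither the derivative in $w_j$ nor the dependence of the residual on
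$W$ needs separate treatment in Theorem~\ref{thm:main}.

\paragraph{Other readings of the statement}
The notation of \citet{xu} also allows one to vary a single weight $w_j$ and
examine the three parameters of that neuron. This is the case $N=1$ of
Theorem~\ref{thm:main}, after the other neurons are subtracted from $f$. One
may also, as in that paper, freeze the phase of $D(k)$ and replace $\sinh y$ by
$e^y/2$. The same proof applies, since it requires of $Z$ only that
$|Z(k_2)/Z(k_1)|$ stay bounded and that the argument of $Z(k_1)$ converge.

\paragraph{Limitations}
Like the original results, the theorems compare gradients at a point of
parameter space and do not follow a training trajectory. The constant $C$ and
the admissible radii depend on $N$, the $a_j$ and $b_j$, the frequencies and
the target. We do not revisit Theorems~2 and~3 of \citet{xu}, which concern
weights at which the two derivatives have equal magnitude.

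\appendix

\section{Gradient calculation}\label{app:gradient}

Eq.~\eqref{eq:g} is the standard transform of tanh. To check it, substitute
$u=(1+\tanh x)/2$ and use Euler's beta integral and reflection formula:
\[
ik\,F[\tanh](k)=F[\tanh'](k)=2\int_0^1u^{-ik/2}(1-u)^{ik/2}\,\mathrm{d}u
=\frac{\pi k}{\sinh(\pi k/2)} .
\]
Then apply $F[\tanh(w\,\cdot+b)](k)=|w|^{-1}e^{ibk/w}F[\tanh](k/w)$.

For $a\neq0$ and $w>0$, logarithmic differentiation of Eq.~\eqref{eq:g} gives
\[
\frac{\partial_ag}{g}=\frac1a,\qquad
\frac{\partial_bg}{g}=\frac{ik}{w},\qquad
\frac{\partial_wg}{g}=\frac{\pi k}{2w^2}\coth\frac{\pi k}{2w}-\frac{ibk}{w^2}-\frac1w ,
\]
which is Eq.~\eqref{eq:q}. Finally,
$\partial_\Theta L=\operatorname{Re}(\overline{D}\,\partial_\Theta g)
=w^{-p}\operatorname{Re}(Zg)$. This is Eq.~\eqref{eq:grad}, because
$\operatorname{Re}(-iz)=\operatorname{Im}z$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

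We begin with the packing argument. Let $w$ be one coordinate of $W$.

\begin{lem*}
Let $\beta\neq0$, let $0<\delta\leq|\beta|/(2\pi)$, and let $n$ be a positive
integer. Suppose that, on a measurable set $S\subset B_\delta\cap\{w>0\}$, the
phase $\beta/w$ lies modulo $\pi$ in an open interval $I$ of length $\pi/n$.
Then $\mu(S)\leq2^N\mu(B_\delta)/n$.
\end{lem*}

\begin{proof}
Changing the signs of $\beta$ and $I$ if necessary, take $\beta>0$. For
$m=0,\dots,n-1$, let $T_m$ keep the other coordinates and replace $w$ by
\[
w'=\frac{w}{1-s_mw},\qquad s_m=\frac{m\pi}{n\beta},
\qquad\text{so that}\qquad\frac{\beta}{w'}=\frac{\beta}{w}-\frac{m\pi}{n}.
\]
Since $0\leq s_mw\leq1/2$, we have $T_mS\subset B_{2\delta}$. The map $T_m$ is
injective with Jacobian $(1-s_mw)^{-2}\geq1$, so $\mu(T_mS)\geq\mu(S)$. The
sets $T_mS$ are pairwise disjoint, because the intervals $I-m\pi/n$ are
pairwise disjoint modulo $\pi$. Therefore
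$n\mu(S)\leq\mu(B_{2\delta})=2^N\mu(B_\delta)$.
\end{proof}

\begin{thm*}
Let $k_2>k_1>0$, let the network be non-degenerate, and let $A(k_1)>c_1>0$ and
$A(k_2)<c_2<\infty$ for all small $W$. Then
$\mu(G\cap B_\delta)/\mu(B_\delta)\to1$ as $\delta\to0$.
\end{thm*}

\begin{proof}
Fix a neuron $(a,b,w)$ and a parameter $\Theta\in\{a,b,w\}$. Negating $a,b,w$
together preserves $\Upsilon$, the hypotheses and the magnitudes of the
derivatives. By a union bound over the $3N$ parameters and the two signs of
$w$, it is thus enough to show that $\mu(S_\delta)/\mu(B_\delta)\to0$, where
\[
S_\delta=\bigl\{W\in B_\delta:\ w>0,\
|\partial_\Theta L(k_1)|\leq|\partial_\Theta L(k_2)|\bigr\}.
\]

By Eqs.~\eqref{eq:D} and~\eqref{eq:q}, both $Z(k_1)$ and $Z(k_2)$ converge as
$W\to0$ with $w>0$. The first limit is nonzero, since $A(k_1)>c_1$. Choose a
smooth branch of the argument near that limit, so that $\psi(W)=\arg Z(k_1)$
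tends to a constant $\psi_0$. Put $\beta=bk_1$ and $c=\pi(k_2-k_1)/2$. For
small $\delta$, Eq.~\eqref{eq:grad} shows that on $S_\delta$
\begin{equation}\label{eq:sine}
\left|\sin\left(\frac{\beta}{w}+\psi(W)\right)\right|
\leq\frac{|Z(k_2)|}{|Z(k_1)|}\cdot\frac{\sinh(\pi k_1/2w)}{\sinh(\pi k_2/2w)}
\leq Ke^{-c/\delta},
\end{equation}
with $K$ constant; we used $\sinh x/\sinh y\leq e^{x-y}$ for $0<x<y$. In
particular, $\sin(\beta/w+\psi_0)\to0$ uniformly on $S_\delta$ as $\delta\to0$.

If $b\neq0$, fix $n$. For all small $\delta$, the phase $\beta/w$ on $S_\delta$
lies modulo $\pi$ in the open interval of length $\pi/n$ centered at $-\psi_0$.
The lemma gives $\mu(S_\delta)/\mu(B_\delta)\leq2^N/n$, and $n$ is arbitrary.

If $b=0$, the limit of $q(k_1)$ is real or purely imaginary, while $F[f](k_1)$
is neither. Hence $\sin\psi_0\neq0$, and $S_\delta$ is empty for small $\delta$.
\end{proof}

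\section{Proof of Theorem~\ref{thm:rate}}

\begin{thm*}
Under the assumptions of Theorem~\ref{thm:main}, there is a constant $C$ such
that $\mu(G\cap B_\delta)/\mu(B_\delta)\geq1-Ce^{-c/\delta}$ for all small
$\delta$, where $c=\pi(k_2-k_1)/2$.
\end{thm*}

\begin{proof}
In the notation of Appendix~\ref{app:main}, we need only bound $\mu(S_\delta)$
when $\beta\neq0$. Instead of replacing $\psi$ by its limit, we absorb it into
the coordinate $w$.

The derivative $\partial_wq$ is either $0$ or $(y/\sinh y)^2-1$ with
$y=\pi k/2w$, so it is bounded. Also $\partial_wD=\partial_wg\to0$ by
Eqs.~\eqref{eq:g} and~\eqref{eq:q}. Hence
$\partial_w\psi=\operatorname{Im}\bigl(\partial_wZ(k_1)/Z(k_1)\bigr)$ is bounded
for small $W$. Let $R$ keep the other coordinates and replace $w$ by
$v=w/(1+w\psi/\beta)$. Then $\beta/v=\beta/w+\psi$ and, as $W\to0$,
\[
\frac vw\to1,\qquad
\frac{\partial v}{\partial w}
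=\frac{1-w^2\partial_w\psi/\beta}{(1+w\psi/\beta)^2}\to1 .
\]
For small $\delta$, therefore, $R$ maps $B_\delta\cap\{w>0\}$ into
$B_{2\delta}\cap\{v>0\}$ with Jacobian at least $1/2$. It is injective, because
$v$ increases along each segment parallel to the $w$-axis.

Put $\epsilon=Ke^{-c/\delta}$, which is at most $1/2$ for small $\delta$, and
choose an integer $n$ with $1/(2\epsilon)\leq n<1/\epsilon$. By
Eq.~\eqref{eq:sine}, $|\sin(\beta/v)|\leq\epsilon$ on $RS_\delta$. The distance
from $\beta/v$ to $\pi\mathbb{Z}$ is then at most $\pi\epsilon/2<\pi/(2n)$. The
lemma, with radius $2\delta$, gives
\[
\mu(S_\delta)\leq2\mu(RS_\delta)\leq\frac{2^{N+1}}{n}\,\mu(B_{2\delta})
\leq4^{N+1}Ke^{-c/\delta}\mu(B_\delta).
\]
Adding these bounds over the parameters and signs completes the proof.
\end{proof}

\section{Degenerate networks}\label{app:degenerate}

Each of the three situations excluded by non-degeneracy contains
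counterexamples. Note that a real Schwartz function $f$ can have any prescribed
values $F[f](k_1)$ and $F[f](k_2)$. Write
$r_k(w)=\pi/\bigl(|w|\sinh(\pi k/2w)\bigr)$.

i) If $a_j=0$, then $\partial L(k)/\partial b_j=0$ at both frequencies, so $G$
is empty.

ii) Let $b_j=0$ and $a_j\neq0$. Take $F[f](k_1)=i$ and $F[f](k_2)=1$. Here
$g_j$ is purely imaginary, and
\[
\frac{\partial L(k)}{\partial b_j}
=\frac{a_jk}{w_j}\,r_k(w_j)\operatorname{Re}D(k).
\]
Consider the cone on which $k_1/|w_m|>k_2/|w_j|$ for all $m\neq j$. Since
$y/\sinh y$ decreases for $y>0$, we have
$k_1|r_{k_1}(w_m)|\leq k_2|r_{k_2}(w_j)|$ there. Thus
$\operatorname{Re}D(k_1)=O(|r_{k_2}(w_j)|)$, whereas
$\operatorname{Re}D(k_2)\to-1$. The ratio of the derivative at $k_1$ to that at
$k_2$ is $O(|r_{k_1}(w_j)|)$, which tends to zero. So $G$ misses a fixed
positive fraction of every small ball.

iii) Let $N=1$, $a=1$, $b=0$ and $k_1<k_2<2k_1$. Take $F[f](k_1)=1$ and
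$F[f](k_2)=i$. Then $\partial_aL(k_1)=r_{k_1}^2$ and
$\partial_aL(k_2)=r_{k_2}(1+r_{k_2})$. Since $r_{k_1}^2/r_{k_2}\to0$, the set
$G$ contains no small weight.

Together with Theorem~\ref{thm:main}, examples i) and ii) show that the
conclusion holds for every target with $F[f](k_1)\neq0$ if and only if
$a_jb_j\neq0$ for all $j$.

\end{document}
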